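\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(B\arabic{assumption})}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Id}{\mathcal{E}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\toP}{\overset{P}{\to}}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\dg}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof of the asymptotic optimality of quasi-likelihood ratio tests
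for nonsynchronously observed diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
Ogihara and Ueno showed that quasi-likelihood ratio tests for a nonsynchronously
observed diffusion process with deterministic coefficients have chi-squared null
limits, are consistent, and are asymptotically uniformly most powerful among
invariant tests. Their proof rests on explicit limits of the quasi-likelihood
functions, computed in earlier work of Ogihara. We give a short, self-contained
proof that does not compute those limits. The normalized increments are
coordinates in an orthonormal system, and one inequality for the overlaps of the
observation intervals separates their covariance matrices. A single quadratic
expansion then yields all three conclusions, for the diffusion and the drift
parameter together. The chi-squared limits and consistency are obtained under
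weaker assumptions on the sampling scheme.

\section{Introduction}

Two assets are rarely traded at the same instants, so their high-frequency prices
are recorded on different time grids. An increment of one price is then correlated
with every increment of the other that overlaps it in time. Even in a Gaussian
model, the likelihood involves the inverse of a large matrix that depends on the
whole pattern of overlaps. This matrix is the main obstacle to an asymptotic theory
of tests.

The large-sample optimality of likelihood-based tests goes back to
Wald~\cite{wal43}. For locally asymptotically normal (LAN) models with nuisance
parameters, Choi, Hall and Schick~\cite{cho96} introduced asymptotically uniformly
most powerful invariant (AUMPI) tests; see also Hall and Mathiason~\cite{hal90}.

For nonsynchronous data, covariation estimators were constructed by Malliavin and
Mancino~\cite{mal02} and by Hayashi and Yoshida~\cite{hay05}. Quasi-likelihood
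estimation was developed by Ogihara and Yoshida~\cite{ogi14} on a fixed time
interval, and by Ogihara~\cite{ogi23} on a growing one. These two papers expand the
inverse covariance matrix in powers of an overlap matrix, and use the expansion to
find the limit of the quasi-likelihood on the whole parameter space. Ogihara and
Uehara~\cite{ogi26} have recently carried this approach over to L\'evy processes.

Tests for synchronously observed diffusions were studied by Kitagawa and
Uchida~\cite{kit14}, among others. Ogihara and Ueno~\cite{ogi25} treated the
nonsynchronous case and established chi-squared limits, consistency and the AUMPI
property. Theirs is the only proof that we know of. It takes from~\cite{ogi23} the
limits of the quasi-likelihoods and of their derivatives, the nondegeneracy of these
limits, the consistency of the estimators and the central limit theorems for the
scores. It then compares the constrained and unconstrained maximizers of the
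quasi-likelihoods with those of the exact likelihood, and concludes by the
optimality theorems of~\cite{hal90,cho96}.

In this paper we prove the theorems of~\cite{ogi25} without using any of these
results. There are three simplifications. First, we bound the Kullback--Leibler
divergence from below directly, by one inequality for the overlap matrix, so that
its limit is never needed. Second, we normalize by the Fisher information of the
actual observation times. Given these times the data are Gaussian, and
diagonalization reduces every probabilistic estimate to one for independent
variables. Third, we prove one expansion for the two quasi-likelihoods and the exact
likelihood. It expresses each test statistic as a squared distance to a subspace,
from which the null limit and the local power can be read off. The limit laws of the
estimators and the exact likelihood ratio statistics play no part. The outside
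results that we use are the Marcinkiewicz--Zygmund inequality, Lyapunov's central
limit theorem and Le Cam's lemmas.

Several ingredients are borrowed. Combining spectral bounds with identifiability in
the Frobenius norm is a standard method in spatial statistics; see Mardia and
Marshall~\cite{mar84} and especially Bachoc~\cite{bac14,bac20}. Normalization by the
finite-sample information is also standard there; a recent instance is
Castruccio~\cite{cas26}. Bounds like those of Lemma~\ref{lem:bounds}, and their use
with Sobolev's inequality, appear in~\cite{ogi23}. The distance representation is
due to Chernoff~\cite{che54}, our remainder term is of the type used by
Andrews~\cite{and99}, and averaging the power over spheres is Wald's
idea~\cite{wal43}. Our contribution is the reduction of the nonsynchronous problem
to these arguments, chiefly through Lemma~\ref{lem:sep}.

Section~\ref{sec:main} describes the model and states the theorems, and
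Section~\ref{sec:proofs} proves them. The definition of an AUMPI test presupposes
LAN with a limiting information matrix. The appendix verifies this premise. It is
the only place where a series expansion occurs, and the expansion is made only at
the true parameter.

\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a
matrix and the length of an interval. The operator norm is $\|\cdot\|$, the
$L^q(P)$ norm is $\|\cdot\|_q$, and $\Id$ is an identity matrix. The symbol
$\partial^k$ denotes the array of partial derivatives of order $k$ in the parameter;
bounds apply to each of its members. A function $f$ on $[0,\infty)$ \emph{has a time
average} if $T^{-1}\int_0^Tf_t\,dt$ converges as $T\to\infty$. The positive
constants $c,C,C_q$ may change from line to line, but do not depend on $n$, on the
running parameter or on the observation times.

\section{Main results}\label{sec:main}

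\subsection{The model and the test statistics}

Let $W$ be a two-dimensional standard Wiener process, and let
$X=(X^1,X^2)^\top$ satisfy
\[
 dX_t=\mu_t(\theta)\,dt+b_t(\sigma)\,dW_t,
\]
where $X_0$ and the coefficients are deterministic. Put $\Sigma_t=b_tb_t^\top$. The
parameters $\sigma\in\Theta_1$ and $\theta\in\Theta_2$ have true values $\sigma_0$
and $\theta_0$. For $\nu=1,2$, the set $\Theta_\nu\subset\R^{d_\nu}$ is open,
contains $0$, and admits Sobolev's inequality
\begin{equation}\label{eq:sob}
 \sup_{\Theta_\nu}|w|^q\le C_q\int_{\Theta_\nu}\bigl(|w|^q+|\partial w|^q\bigr)\,dx
 \qquad(w\in C^1(\Theta_\nu),\ q>d_\nu).
\end{equation}

Let $h_n>0$ satisfy $T_n:=nh_n\to\infty$ and $nh_n^2\to0$. The component $X^l$ is
observed at random times $0=S_0^{n,l}<\dots<S_{M_l}^{n,l}=T_n$. We call the
collection of these times the \emph{design}. As in~\cite{ogi23}, on
which~\cite{ogi25} is based, the design is independent of $W$ and its law does not
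depend on the parameters. Set $I_i^l=(S_{i-1}^{n,l},S_i^{n,l}]$ and $N=M_1+M_2$, and
let $Y\in\R^N$ be the vector of normalized increments
\[
 Y_{l,i}=|I_i^l|^{-1/2}\bigl(X^l_{S_i^{n,l}}-X^l_{S_{i-1}^{n,l}}\bigr).
\]
Given the design, $Y$ is Gaussian. Denote its mean by $m(\theta)$ and its covariance
matrix by $V(\sigma)$. Up to a constant, the exact log-likelihood is
\[
 \ell_n(\sigma,\theta)=-\tfrac12(Y-m(\theta))^\top V(\sigma)^{-1}(Y-m(\theta))
 -\tfrac12\log\det V(\sigma).
\]
The quasi-log-likelihood functions are
\[
 \HH_n^1(\sigma)=-\tfrac12Y^\top V(\sigma)^{-1}Y-\tfrac12\log\det V(\sigma),
 \qquad \HH_n^2(\theta)=\ell_n(\hat\sigma_n,\theta),
\]
where $\hat\sigma_n$ maximizes $\HH_n^1$ on $\overline\Theta_1$. They agree with
those of~\cite{ogi25} up to additive terms that do not depend on the argument.

We treat the two parameters together, by writing
\[
 (x,x_0,a_n)=(\sigma,\sigma_0,\sqrt n)\ \text{ if }\nu=1,\qquad
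 (x,x_0,a_n)=(\theta,\theta_0,\sqrt{T_n})\ \text{ if }\nu=2.
\]
Fix $1\le r_\nu\le d_\nu$, and let $L_\nu\subset\R^{d_\nu}$ be the subspace on which
the first $r_\nu$ coordinates vanish. The null hypothesis $H_0^\nu$ is that
$x_0\in L_\nu$, and the test statistic is
\[
 T_n^\nu=2\Bigl(\max_{\overline\Theta_\nu}\HH_n^\nu
 -\max_{\overline{\Theta_\nu\cap L_\nu}}\HH_n^\nu\Bigr).
\]

\subsection{Null distribution and consistency}

\begin{assumption}
There is $c_1>0$ such that $\Sigma_t(\sigma)\ge c_1\Id$ for all $t$ and $\sigma$.
For $0\le k\le3$, the functions $\partial^kb_t(\sigma)$ and
$\partial^k\mu_t(\theta)$ are bounded and continuous on
$[0,\infty)\times\overline\Theta_1\times\overline\Theta_2$. They are uniformly
continuous in $t$, uniformly in the parameters.
\end{assumption}

Define the overlap matrix $G$ and the cells $A_{p,k}$ by
\[
 G_{ij}=\frac{|I_i^1\cap I_j^2|}{|I_i^1|^{1/2}|I_j^2|^{1/2}},\qquad
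 A_{p,k}=\Bigl(\frac{k-1}p,\frac kp\Bigr].
\]

\begin{assumption}
We have $\max_{l,i}|I_i^l|\toP0$. There is $\kappa>0$ such that, for each positive
integer $p$, with probability tending to one,
\begin{equation}\label{eq:design}
 N\le\frac n\kappa\qquad\text{and}\qquad
 h_n\sum_{i:\,S_i^{n,1}\in A_{p,k}}\ \sum_jG_{ij}^2\ge\frac\kappa p
 \quad\text{for all }1\le k\le pT_n.
\end{equation}
\end{assumption}

As in~\cite{ogi25}, let
\[
 \rho_t(\sigma)=\frac{[\Sigma_t(\sigma)]_{12}}
 {([\Sigma_t(\sigma)]_{11}[\Sigma_t(\sigma)]_{22})^{1/2}},\quad
 B_{l,t}(\sigma)=\frac{[\Sigma_t(\sigma_0)]_{ll}}{[\Sigma_t(\sigma)]_{ll}},\quad
 \phi_{l,t}(\theta)=\frac{\mu_t^l(\theta)-\mu_t^l(\theta_0)}
 {[\Sigma_t(\sigma_0)]_{ll}^{1/2}},
\]
and $\rho_{t,0}=\rho_t(\sigma_0)$. We also put
\[
 \Phi_T^1(\sigma)=\frac1T\int_0^T|\Sigma_t(\sigma)-\Sigma_t(\sigma_0)|^2dt,\qquad
 \Phi_T^2(\theta)=\frac1T\int_0^T|\mu_t(\theta)-\mu_t(\theta_0)|^2dt.
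\]

\begin{assumption}
At every parameter value, the functions $B_{l,t}$, $B_{l,t}^2$,
$\rho_t\,\partial\rho_t$, $\rho_{t,0}\,\partial\rho_t$ and $\phi_{l,t}^2$ have time
averages. There is $c_2>0$ such that
\[
 \limsup_{T\to\infty}\Phi_T^\nu(x)\ge c_2|x-x_0|^2
 \qquad(x\in\overline\Theta_\nu,\ \nu=1,2).
\]
\end{assumption}

Since $\Phi_T^\nu$ is bounded, (B3) forces $\Theta_1$ and $\Theta_2$ to be bounded.

These conditions follow from (A1)--(A4) and (A6) of~\cite{ogi25}. Indeed, (B1) is
contained in (A1), (B3) is contained in (A3) and (A6), and the first part of (B2) is
(A2). Condition (A4), summed over the cells $A_{1,k}$, shows that $N/n$ converges in
probability to a constant. Applied to the cells $A_{p,k}$, it says that the left
side of the second inequality in~\eqref{eq:design} converges to $a_1^1/p$, uniformly
in $k$, where the constant $a_1^1$ is positive by (A6). Hence the next two theorems
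contain Theorems~2.1--2.4 of~\cite{ogi25}. They use neither (A5) nor the conditions
in (A4) on higher powers of $GG^\top$.

\begin{thm}\label{thm:null}
Assume (B1)--(B3) and let $\nu\in\{1,2\}$. If $H_0^\nu$ holds, then
$T_n^\nu\tod\chi^2_{r_\nu}$.
\end{thm}

\begin{thm}\label{thm:alt}
Assume (B1)--(B3) and let $\nu\in\{1,2\}$. If $H_0^\nu$ fails, then
$P(T_n^\nu\le M)\to0$ for every $M>0$.
\end{thm}

\subsection{The AUMPI property}

We recall the definitions of~\cite{cho96} in our setting. Fix $\nu$ and
$\alpha\in(0,1)$, suppose that $H_0^\nu$ holds, and write $r=r_\nu$ and $d=d_\nu$.
For $h=(h_\vartheta,h_\eta)\in\R^r\times\R^{d-r}$, let $P_{n,h}$ be the law of the
design and $Y$ when $x=x_0+h/a_n$ and the other parameter keeps its true value. Let
$E_{n,h}$ be the corresponding expectation. The family is \emph{LAN with matrix
$\Gamma$} if $\Gamma$ is a nonrandom positive definite matrix and, under $P_{n,0}$,
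\[
 \log\frac{dP_{n,h}}{dP_{n,0}}=h^\top U_n-\frac12h^\top\Gamma h+o_p(1)
 \quad\text{for all }h,\qquad U_n\tod\mathcal N(0,\Gamma).
\]
Suppose that this holds. Partition $\Gamma$ according to $(h_\vartheta,h_\eta)$, put
$\Gamma_*=\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}$, and let $Z$ be
standard normal in $\R^r$. If $r=d$, the nuisance coordinates are omitted.

A sequence of tests $\psi_n$ has \emph{asymptotic level $\alpha$} if
$\limsup_nE_{n,(0,h_\eta)}\psi_n\le\alpha$ for all $h_\eta$. It is
\emph{asymptotically invariant} if, for each $h_\eta^0$, every subsequence has a
further subsequence along which
\begin{equation}\label{eq:inv}
 E_{n,h}\psi_n\to E\varphi(Z+\Gamma_*^{1/2}h_\vartheta)
 \quad\text{for all }
 h=(h_\vartheta,\ h_\eta^0-\Gamma_{22}^{-1}\Gamma_{21}h_\vartheta),
\end{equation}
for some test $\varphi:\R^r\to[0,1]$ that is invariant under orthogonal maps. (The
square root standardizes the limit experiment. We regard its absence from the
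corresponding display of~\cite{ogi25} as a misprint.) A sequence $\psi_n$ with both
properties is \emph{AUMPI} if
\[
 \liminf_nE_{n,h}\psi_n\ge\limsup_nE_{n,h}\psi_n'
\]
whenever $h_\vartheta\ne0$ and $\psi_n'$ also has both properties.

Define $s_\alpha>0$ by $P(|Z|\ge s_\alpha)=\alpha$, and let
$\psi_n^\nu=1_{\{T_n^\nu\ge s_\alpha^2\}}$. The following is the main theorem
of~\cite{ogi25} (Theorem~2.6 there).

\begin{thm}\label{thm:aumpi}
Assume (B1)--(B3) and $H_0^\nu$, where $\nu\in\{1,2\}$.
\begin{enumerate}
\item Whenever the family is LAN, as the definition presupposes, the sequence
$\psi_n^\nu$ is AUMPI, and
\begin{equation}\label{eq:power}
 E_{n,h}\psi_n^\nu\to P\bigl(|Z+\Gamma_*^{1/2}h_\vartheta|\ge s_\alpha\bigr)
 \qquad(h\in\R^d).
\end{equation}
\item The family is LAN under the additional Assumption (B4) of the appendix, which
is taken from the remaining conditions in (A3)--(A5) of~\cite{ogi23,ogi25}.
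\end{enumerate}
\end{thm}

Remarks~\ref{rem:local} and~\ref{rem:A3} address two further points in the
formulation of~\cite{ogi25}: the range of $h$, and the range of the exponents in
(A3).

\section{Proofs of the Main Results}\label{sec:proofs}

Assumptions (B1)--(B3) are in force throughout.

\subsection{Preparations}\label{sec:prep}

By (B2) and a diagonal argument, there are integers $p_n\to\infty$ such that, with
probability tending to one, $\max_{l,i}|I_i^l|\le1/p_n$ and~\eqref{eq:design} holds
with $p=p_n$. Call such a design \emph{regular}. In Sections~\ref{sec:prep}
and~\ref{sec:wilks} we fix an arbitrary nonrandom sequence of regular designs. This
loses nothing. A conditional probability that has the same limit along all such
sequences converges uniformly over regular designs, so the unconditional probability
has that limit too.

Let $e_1,e_2$ be the standard basis of $\R^2$. The $N$ functions
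$|I_i^l|^{-1/2}1_{I_i^l}\,e_l$ are orthonormal in $L^2([0,T_n];\R^2)$, however the
two grids interlace. Let $J:\R^N\to L^2([0,T_n];\R^2)$ be the isometry that they
define. Regarding $\Sigma(\sigma)$ as a multiplication operator, we have
\begin{equation}\label{eq:J}
 m(\theta)=J^*\mu(\theta),\qquad V(\sigma)=J^*\Sigma(\sigma)J.
\end{equation}
Write $m_0=m(\theta_0)$, $V_0=V(\sigma_0)$ and $\xi=Y-m_0\sim\mathcal N(0,V_0)$. For
a symmetric matrix $A$, put
\[
 Q(A)=n^{-1/2}\bigl(\xi^\top A\xi-\tr(AV_0)\bigr).
\]

\begin{lem}\label{lem:bounds}
For $0\le k\le3$ and all parameter values,
\begin{equation}\label{eq:spec}
 \|\partial^kV\|+\|\partial^k(V^{-1})\|\le C,\qquad|\partial^km|\le C\sqrt{T_n}.
\end{equation}
For $q\ge2$, a nonrandom vector $v$ and a nonrandom symmetric matrix $A$,
\begin{equation}\label{eq:mom}
 \|v^\top\xi\|_q\le C_q|v|,\quad \|Q(A)\|_q\le C_q\|A\|,\quad
 \frac{\|Y^\top AY-\xi^\top A\xi\|_q}{\sqrt n}\le C_q\|A\|\sqrt n\,h_n.
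\end{equation}
\end{lem}

\begin{proof}
Since $J$ is an isometry, \eqref{eq:J} and (B1) give $V\ge c_1\Id$ and the bounds on
$\partial^kV$ and $\partial^km$. The rest of~\eqref{eq:spec} follows from
$\partial(V^{-1})=-V^{-1}(\partial V)V^{-1}$.

The variable $v^\top\xi$ is centered Gaussian with variance at most $C|v|^2$.
Diagonalizing $V_0^{1/2}AV_0^{1/2}$ gives
\begin{equation}\label{eq:diag}
 Q(A)=n^{-1/2}\sum_{i=1}^N\lambda_i(\zeta_i^2-1),\qquad|\lambda_i|\le C\|A\|,
\end{equation}
with independent standard normal $\zeta_i$. For independent centered variables
$\eta_i$, the Marcinkiewicz--Zygmund inequality gives
$\|\sum\eta_i\|_q^2\le C_q\sum\|\eta_i\|_q^2$. As $N\le Cn$, this proves the second
bound. The third follows from
$Y^\top AY-\xi^\top A\xi=2m_0^\top A\xi+m_0^\top Am_0$ and $|m_0|^2\le Cnh_n$.
\end{proof}

The next lemma shows that the observations separate the parameters. Put
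\[
 D_n(\sigma)=n^{-1}|V(\sigma)-V_0|^2\ \text{ if }\nu=1,\qquad
 D_n(\theta)=T_n^{-1}|m(\theta)-m_0|^2\ \text{ if }\nu=2.
\]
Infima and suprema over $\{|x-x_0|\ge\epsilon\}$ are taken within
$\overline\Theta_\nu$.

\begin{lem}\label{lem:sep}
For $\nu=1,2$, the following hold.
\begin{itemize}
\item[(a)] $\liminf_nD_n(x)\ge c|x-x_0|^2$ for all $x$ in a ball centered at $x_0$.
\item[(b)] $a_n\inf_{|x-x_0|\ge\epsilon}D_n(x)\to\infty$ for every $\epsilon>0$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Time averages.} By (B1), the integrands of $\Phi_T^1$ and $\Phi_T^2$ are
bounded above and below by positive constant multiples of
\[
 (B_{1,t}-1)^2+(B_{2,t}-1)^2+(\rho_t-\rho_{t,0})^2
 \qquad\text{and}\qquad\phi_{1,t}^2+\phi_{2,t}^2,
\]
respectively. By (B3), the second function has a time average for all
$\theta\in\Theta_2$, and the first has one for $\sigma$ in a ball centered at
$\sigma_0$. (For its last term, integrate the bounded gradient
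$2(\rho_t-\rho_{t,0})\partial\rho_t$ along the segment from $\sigma_0$ to $\sigma$.)
For these parameter values, therefore,
\begin{equation}\label{eq:liminf}
 \liminf_{T\to\infty}\Phi_T^\nu(x)\ge c\limsup_{T\to\infty}\Phi_T^\nu(x)
 \ge cc_2|x-x_0|^2.
\end{equation}

\emph{The drift.} The operator $JJ^*$ replaces each component of a function by its
means over the observation intervals of that component. By uniform continuity,
$D_n=\Phi_{T_n}^2+o(1)$, and so (a) holds on all of $\Theta_2$. Thus
$w_n=(c|\theta-\theta_0|^2-D_n)_+$ tends to zero pointwise and boundedly. The
function $w_n^2$ is $C^1$, and $|\partial(w_n^2)|\le Cw_n$ by~\eqref{eq:spec}.
Applying~\eqref{eq:sob} to $w_n^2$ shows that $w_n\to0$ uniformly, which gives (b).

\emph{The diffusion coefficient.} Let $F_t=\Sigma_t(\sigma)-\Sigma_t(\sigma_0)$.
Denote by $F_i^{11}$, $F_j^{22}$ and $F_{ij}^{12}$ the means of the corresponding
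entries of $F$ over $I_i^1$, $I_j^2$ and $I_i^1\cap I_j^2$, a mean over the empty set
being zero. The matrix $V(\sigma)-V_0=J^*FJ$ has diagonal entries $F_i^{11}$ and
$F_j^{22}$, and its off-diagonal block is $(G_{ij}F_{ij}^{12})$. Since
$G_{ij}^2\le|I_i^1\cap I_j^2|/\max(|I_i^1|,|I_j^2|)$, each row and each column of
$(G_{ij}^2)$ has sum at most one. Hence
\begin{equation}\label{eq:overlap}
 |V(\sigma)-V_0|^2\ge\sum_{i,j}G_{ij}^2
 \bigl\{(F_i^{11})^2+(F_j^{22})^2+2(F_{ij}^{12})^2\bigr\}.
\end{equation}
If $G_{ij}\ne0$ and $S_i^{n,1}\in A_{p_n,k}$, then $I_i^1\cup I_j^2\cup A_{p_n,k}$ has
diameter at most $3/p_n$. The nonnegative expression in braces is then at least
$p_n\int_{A_{p_n,k}}|F_t|^2dt-\epsilon_n$, where $\epsilon_n\to0$ does not depend on
$\sigma,i,j,k$. Summing over $k\le p_n\tau$ and using~\eqref{eq:design}, we obtain
\begin{equation}\label{eq:horizon}
 T_nD_n(\sigma)=h_n|V(\sigma)-V_0|^2\ge\kappa\tau\bigl(\Phi_\tau^1(\sigma)-\epsilon_n\bigr)
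 \qquad\text{for all integers }1\le\tau\le T_n.
\end{equation}
The choice $\tau=\lfloor T_n\rfloor$ and~\eqref{eq:liminf} give (a). For (b), the
relatively open sets $\{\Phi_\tau^1>0\}$ increase with $\tau$, and by (B3) they cover
the compact set $\{|\sigma-\sigma_0|\ge\epsilon\}$. So for one fixed $\tau$, the
function $\Phi_\tau^1$ is bounded away from zero on that set. Now (b) follows
from~\eqref{eq:horizon}, because $\sqrt n/T_n=(nh_n^2)^{-1/2}\to\infty$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:null} and~\ref{thm:alt}}\label{sec:wilks}

Let $\LL_n^1=\ell_n(\cdot,\theta_0)$ and $\LL_n^2=\ell_n(\sigma_0,\cdot)$. Let
$\Delta_n=a_n^{-1}\partial\LL_n^\nu(x_0)$ be the normalized score, and let $\Gamma_n$
be its covariance matrix given the design. If a dot denotes the derivative at $x_0$
in a direction $u$, then
\begin{equation}\label{eq:score}
\begin{aligned}
 u^\top\Delta_n&=\tfrac12Q(V_0^{-1}\dot VV_0^{-1}),&\quad
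 u^\top\Gamma_nu&=(2n)^{-1}\tr\bigl((V_0^{-1}\dot V)^2\bigr)&\quad&(\nu=1),\\
 u^\top\Delta_n&=T_n^{-1/2}\dot m^\top V_0^{-1}\xi,&
 u^\top\Gamma_nu&=T_n^{-1}\dot m^\top V_0^{-1}\dot m&&(\nu=2).
\end{aligned}
\end{equation}

\begin{prop}\label{prop:main}
Let $\nu\in\{1,2\}$, and let $\MM_n$ be either $\HH_n^\nu$ or $\LL_n^\nu$.
\begin{itemize}
\item[(i)] For every $\epsilon>0$,
$\sup_{|x-x_0|\ge\epsilon}\MM_n(x)-\MM_n(x_0)\toP-\infty$.
\item[(ii)] If $x_n\toP x_0$ and $u_n=a_n(x_n-x_0)$, then
\[
 \MM_n(x_n)-\MM_n(x_0)=u_n^\top\Delta_n-\tfrac12u_n^\top\Gamma_nu_n+o_p(1+|u_n|^2).
\]
\item[(iii)] We have $c\Id\le\Gamma_n\le C\Id$ for large $n$, and
$Z_n:=\Gamma_n^{-1/2}\Delta_n\tod\mathcal N(0,\Id)$.
\end{itemize}
\end{prop}

\begin{proof}
We shall write $\MM_n=a_nR_n-a_n^2K_n$, up to a term that does not depend on $x$,
where
\begin{gather}
 \max_{k\le2}\sup_x|\partial^kR_n|=O_p(1),\qquad
 \max_{k\le3}\sup_x|\partial^kK_n|\le C,\qquad
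 K_n\ge cD_n,\qquad K_n(x_0)=0,\label{eq:RK1}\\
 \partial R_n(x_0)=\Delta_n+o_p(1),\qquad
 \partial^2K_n(x_0)=\Gamma_n+o_p(1).\label{eq:RK2}
\end{gather}
This suffices for (i) and (ii). Indeed, the difference in (i) is at most
\[
 a_n\Bigl(2\sup_x|R_n|-ca_n\inf_{|x-x_0|\ge\epsilon}D_n(x)\Bigr),
\]
which tends to $-\infty$ by Lemma~\ref{lem:sep}(b). Also $\partial K_n(x_0)=0$, since
$x_0$ minimizes $K_n$. Expand $R_n$ to first order and $K_n$ to second order in a
ball centered at $x_0$. The resulting error in $\MM_n(x_n)$ is
$O_p(1)(a_n^{-1}+|x_n-x_0|)|u_n|^2$, and (ii) follows from~\eqref{eq:RK2}.

\emph{The case $\nu=1$.} For $\LL_n^1$, take
\[
 R_n=-\tfrac12Q(V^{-1}),\qquad
 K_n=\frac1{2n}\bigl\{\tr(V^{-1}V_0)-N-\log\det(V^{-1}V_0)\bigr\}.
\]
For $\HH_n^1$, subtract $(Y^\top V^{-1}Y-\xi^\top V^{-1}\xi)/(2\sqrt n)$ from this
$R_n$. In both cases Lemma~\ref{lem:bounds} gives
$\|\partial^kR_n(\sigma)\|_q\le C_q$ for $k\le3$. Taking expectations
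in~\eqref{eq:sob} gives the first bound in~\eqref{eq:RK1}. The last bound
in~\eqref{eq:mom} gives $\partial R_n(\sigma_0)=\Delta_n+o_p(1)$.

By~\eqref{eq:spec}, the eigenvalues $\lambda_i$ of $V^{-1/2}V_0V^{-1/2}$ lie in a
fixed compact subset of $(0,\infty)$. Thus
\[
 K_n=\frac1{2n}\sum_i(\lambda_i-1-\log\lambda_i)
 \ge\frac cn\bigl|V^{-1/2}(V_0-V)V^{-1/2}\bigr|^2\ge cD_n.
\]
The derivatives of $nK_n$ are sums of traces of products of the matrices
in~\eqref{eq:spec}, so they are $O(N)=O(n)$. Differentiating twice gives
$\partial^2K_n(\sigma_0)=\Gamma_n$. This proves (i) and (ii) for $\nu=1$. In
particular, (i) implies $\hat\sigma_n\toP\sigma_0$.

\emph{The case $\nu=2$.} For any $\sigma$, the function $\ell_n(\sigma,\cdot)$ has
the required form with
\[
 R_n=\frac{(m(\theta)-m_0)^\top V(\sigma)^{-1}\xi}{\sqrt{T_n}},\qquad
 K_n=\frac{(m(\theta)-m_0)^\top V(\sigma)^{-1}(m(\theta)-m_0)}{2T_n}.
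\]
By Lemma~\ref{lem:bounds}, $\|\partial_\sigma^j\partial_\theta^kR_n\|_q\le C_q$ for
$j,k\le3$. Applying~\eqref{eq:sob} in $\theta$ and then in $\sigma$, we get
\[
 \sup_{\sigma,\theta}|\partial_\sigma^j\partial_\theta^kR_n|=O_p(1)
 \qquad(j\le1,\ k\le2).
\]
Together with~\eqref{eq:spec}, this gives~\eqref{eq:RK1} uniformly in $\sigma$, and
hence at both $\sigma_0$ and $\hat\sigma_n$. At $\sigma=\sigma_0$, the
relations~\eqref{eq:RK2} hold without error terms. Their left sides have
$\sigma$-derivatives that are uniformly $O_p(1)$, so they also hold at
$\sigma=\hat\sigma_n$.

\emph{Proof of (iii).} For $\MM_n=\LL_n^\nu$, the function $K_n$ is nonrandom and
$\partial^2K_n(x_0)=\Gamma_n$. So $\Gamma_n$ is bounded. By Taylor's formula,
\eqref{eq:RK1} and Lemma~\ref{lem:sep}(a), every limit point $\Gamma$ of $\Gamma_n$
satisfies $\frac12u^\top\Gamma u\ge c|u|^2-C|u|^3$ for all small $u$. Hence
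$\Gamma\ge2c\Id$.

If $\nu=2$, then $Z_n$ is exactly standard normal. If $\nu=1$ and $|u|=1$, then
$u^\top Z_n$ has variance one and equals $Q(A)$ for some $A$ with $\|A\|\le C$. The
third absolute moments of the summands in~\eqref{eq:diag} add up to
$O(Nn^{-3/2})=o(1)$. Lyapunov's theorem and the Cram\'er--Wold device complete the
proof.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:null}}

Let $L$ be $\R^{d_\nu}$ or $L_\nu$, so that $x_0\in L$. Let $x_n$ maximize
$\HH_n^\nu$ on $\overline{\Theta_\nu\cap L}$. Since
$\HH_n^\nu(x_n)\ge\HH_n^\nu(x_0)$, Proposition~\ref{prop:main}(i) gives
$x_n\toP x_0$. Parts (ii) and (iii) then give
$c|u_n|^2\le O_p(1)|u_n|+o_p(1+|u_n|^2)$, so $u_n=O_p(1)$. Completing the square in
(ii), we obtain
\[
 2\bigl(\HH_n^\nu(x_n)-\HH_n^\nu(x_0)\bigr)
 \le|Z_n|^2-\min_{u\in L}|Z_n-\Gamma_n^{1/2}u|^2+o_p(1).
\]
The minimizer $u_n^*$ on the right is $O_p(1)$. Hence $x_0+u_n^*/a_n$ lies in
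$\Theta_\nu\cap L$ with probability tending to one, and (ii) at this point gives the
reverse inequality. Subtracting the results for the two choices of $L$ yields
\begin{equation}\label{eq:dist}
 T_n^\nu=\dist\bigl(Z_n,\Gamma_n^{1/2}L_\nu\bigr)^2+o_p(1).
\end{equation}
Every subsequence has a further subsequence along which $\Gamma_n$ converges to a
positive definite matrix. Along it, the right side converges in law to the squared
distance from a standard normal vector to a subspace of codimension $r_\nu$. This
law is $\chi^2_{r_\nu}$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:alt}}

Here $\epsilon=\dist(x_0,L_\nu)$ is positive, and Proposition~\ref{prop:main}(i)
gives
$T_n^\nu\ge2\bigl(\HH_n^\nu(x_0)-\sup_{|x-x_0|\ge\epsilon}\HH_n^\nu(x)\bigr)\toP\infty$.
\qed

\subsection{Proof of Theorem~\ref{thm:aumpi}}

The design is now random again, and so is $\Gamma_n$. As explained in
Section~\ref{sec:prep}, the relation~\eqref{eq:dist} and the convergence of $Z_n$
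remain valid, and $c\Id\le\Gamma_n\le C\Id$ with probability tending to one. The law
of the design does not depend on $h$, so Proposition~\ref{prop:main}(ii) for
$\LL_n^\nu$ gives
\begin{equation}\label{eq:lan}
 \log\frac{dP_{n,h}}{dP_{n,0}}
 =h^\top\Gamma_n^{1/2}Z_n-\frac12h^\top\Gamma_nh+o_p(1).
\end{equation}
If $\Gamma_n\toP\Gamma$ for a constant matrix $\Gamma$, the family is therefore LAN.
Thus part~2 follows from Proposition~\ref{prop:info}. Conversely, suppose that the
family is LAN with matrix $\Gamma$. Adding~\eqref{eq:lan} for $h$ and $-h$ shows that
$\Gamma_n\toP\Gamma$. We now prove part~1.

\emph{The power of $\psi_n^\nu$.} We use Le Cam's first and third lemmas in the
following form~\cite[Examples~6.5 and~6.7]{vdv98}. Suppose that, under $P_n$, we have
$Z_n\tod\mathcal N(0,\Id)$ and $\log(dP_n'/dP_n)=v^\top Z_n-|v|^2/2+o_p(1)$. Then
$P_n'$ is contiguous to $P_n$, and $Z_n\tod\mathcal N(v,\Id)$ under $P_n'$.

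Take $v=\Gamma^{1/2}h$ and put $y=\Gamma_*^{1/2}h_\vartheta$. By~\eqref{eq:dist}, the
limit law of $T_n^\nu$ under $P_{n,h}$ is chi-squared with $r$ degrees of freedom and
noncentrality
\[
 \min_{u\in L_\nu}(h-u)^\top\Gamma(h-u)=h_\vartheta^\top\Gamma_*h_\vartheta=|y|^2.
\]
This is~\eqref{eq:power}. In particular, $\psi_n^\nu$ has asymptotic level $\alpha$,
and it satisfies~\eqref{eq:inv} with the invariant test
$\varphi^*(z)=1_{\{|z|\ge s_\alpha\}}$.

\emph{The power of a competitor.} Let $\psi_n'$ be asymptotically invariant and of
asymptotic level $\alpha$. Fix $h$, and put
$h_\eta^0=h_\eta+\Gamma_{22}^{-1}\Gamma_{21}h_\vartheta$. Start from a subsequence
along which $E_{n,h}\psi_n'$ tends to its upper limit, and apply~\eqref{eq:inv} at
$h$ and at $(0,h_\eta^0)$. We obtain an invariant test $\varphi$ with
\[
 \limsup_nE_{n,h}\psi_n'=E\varphi(Z+y),\qquad E\varphi(Z)\le\alpha.
\]
By invariance, $E\varphi(Z+y)=E[\varphi(Z)e^{y^\top Z-|y|^2/2}]$ does not change when
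$y$ is replaced by $|y|\omega$, where $\omega$ is a unit vector. Averaging over
$\omega$ with the uniform probability measure gives
\[
 E\varphi(Z+y)=E[\varphi(Z)g(|Z|)],\qquad
 g(s)=e^{-|y|^2/2}\int\cosh(s|y|\omega_1)\,d\omega.
\]
The same formula holds for $\varphi^*$. As $g$ is positive and nondecreasing on
$[0,\infty)$, we have
$(\varphi^*(z)-\varphi(z))(g(|z|)-g(s_\alpha))\ge0$ for all $z$. Hence
\[
 E\varphi^*(Z+y)-E\varphi(Z+y)\ge g(s_\alpha)\bigl(\alpha-E\varphi(Z)\bigr)\ge0.
\]
Together with~\eqref{eq:power}, this shows that $\psi_n^\nu$ is AUMPI. \qed

\begin{rem}\label{rem:local}
The general definition in~\cite{ogi25} lets $h$ range over an unspecified product
$\mathcal H_\vartheta\times\mathcal H_\eta$ of neighborhoods of zero. We have taken
the whole space. For smaller sets, the same proof gives the power comparison at every
$h$ with $h_\eta^0\in\mathcal H_\eta$. This proviso cannot be dropped. Let $r=1$,
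$d=2$, $\mathcal H_\eta=[-1,1]$ and $\Gamma_{12}>0$, and reject for large values of
the nuisance score, with limiting size $\alpha$ at $h=(0,1)$. This test has asymptotic
level $\alpha$ on $\mathcal H_\eta$ and satisfies~\eqref{eq:inv} with a constant
$\varphi$. Its limiting power at $(h_\vartheta,1)$ has a positive derivative at
$h_\vartheta=0$, whereas the limit in~\eqref{eq:power} is $\alpha+O(h_\vartheta^2)$.
\end{rem}

\appendix

\section{Existence of the limiting information matrix}

We show that $\Gamma_n$ converges, using the series expansion of~\cite{ogi14,ogi23}.
The value of the limit is not needed, and its positivity is already known from
Proposition~\ref{prop:main}(iii).

Let $\Pi_l$ be the projection of $\R^N$ onto the coordinates of component $l$. Let
$\mathfrak I\in\R^N$ have entries $|I_i^l|^{1/2}$, and for a function $f$ let
$\dg f$ be the diagonal matrix with entries $f(S_i^{n,l})$. Put
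\[
 \GG=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}
 =J^*\begin{pmatrix}0&1\\1&0\end{pmatrix}J,
\]
so that $\|\GG\|\le1$ and $\Pi_l\GG=\GG\Pi_{3-l}$. For $l\in\{1,2\}$ and $j\ge0$, we
consider linear functionals of two types:
\begin{equation}\label{eq:func}
 \Lambda_n(f)=h_n\tr\bigl(\dg f\Pi_l\GG^j\bigr)\qquad\text{or}\qquad
 \Lambda_n(f)=\mathfrak I^\top\dg f\Pi_l\GG^j\mathfrak I.
\end{equation}
One of the first type is called \emph{basic} if $j=0$, or if $l=1$ and $j$ is even.
One of the second type is called basic if $l=1$ or $j$ is even. The basic functionals
are those that occur in (A4) and (A5) of~\cite{ogi25}.

\begin{assumption}\mbox{}
\begin{itemize}
\item[(a)] The number of observation times in $(\lfloor T_n\rfloor,T_n]$ is
$o_p(n)$. For each basic functional there is a constant $\lambda$ such that
$\max_{k\le pT_n}|\Lambda_n(1_{A_{p,k}})-\lambda/p|\toP0$ for every positive integer
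$p$.
\item[(b)] For every direction of differentiation and every $j\ge0$, the function
$\rho_{t,0}^jf_tg_t$ has a time average whenever
$f,g\in\{\dot B_1,\dot B_2,\dot\rho\}$ or $f,g\in\{\dot\phi_1,\dot\phi_2\}$.
\end{itemize}
\end{assumption}

Part (a) is contained in (A4) and (A5). Part (b) is contained in (A3)
of~\cite{ogi23}, evaluated at the true parameter.

\begin{prop}\label{prop:info}
Under (B1), (B2) and (B4), $\Gamma_n$ converges in probability to a constant matrix,
for $\nu=1,2$.
\end{prop}

\begin{proof}
We work on the event that the design is regular, and write $A\approx A'$ if
$\|A-A'\|\to0$. Let $f$ be bounded and uniformly continuous. The entries of $\GG$ are
nonnegative, so multiplying them by numbers of modulus at most $\epsilon$ gives a
matrix of norm at most $\epsilon$. They vanish unless the two intervals overlap.
Therefore $\dg f\GG\approx\GG\dg f$.

We first claim that, if $f$ also has a time average $\bar f$, then
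$\Lambda_n(f)/T_n$ converges in probability to a constant for every functional
in~\eqref{eq:func}. Since $N\le Cn$ and $|\mathfrak I|^2=2T_n$, we have
$|\Lambda_n(g)|\le CT_n\sup|g|$ for every bounded $g$. The part of $f$ on
$(\lfloor T_n\rfloor,T_n]$ contributes $o_p(T_n)$, by (B4)(a) for the first type and
by the Cauchy--Schwarz inequality for the second. For a basic functional, replace $f$
by the constant $f(k/p)$ on each remaining cell $A_{p,k}$, apply (B4)(a), and then
let $p\to\infty$. This gives $\Lambda_n(f)/T_n\toP\lambda\bar f$. Among the other
functionals, the traces with odd $j$ vanish. The rest have $l=2$, and they differ by
$o(T_n)$ from their counterparts with $l=1$. This follows from
$\dg f\GG\approx\GG\dg f$ and $\Pi_2\GG=\GG\Pi_1$, by cyclicity of the trace or by
transposition. The claim is proved.

Let $\Xi$ be the diagonal matrix with entries
$[\Sigma_{S_i^{n,l}}(\sigma_0)]_{ll}^{-1/2}$, and write $\rho$ for the function
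$\rho_{t,0}$. The expressions for $u^\top\Gamma_nu$ in~\eqref{eq:score} do not change
if $V_0,\dot V,\dot m$ are replaced by $\Xi V_0\Xi,\ \Xi\dot V\Xi,\ \Xi\dot m$. By
uniform continuity and the entrywise bound above,
\begin{gather*}
 \Xi V_0\Xi\approx\Id+\dg\rho\GG,\qquad
 \Xi\dot V\Xi\approx-\sum_l\dg{\dot B_l}\Pi_l
 +\bigl\langle\dot\rho-\tfrac12\rho(\dot B_1+\dot B_2)\bigr\rangle\GG,\\
 \Bigl|\Xi\dot m-\sum_l\dg{\dot\phi_l}\Pi_l\mathfrak I\Bigr|=o(\sqrt{T_n}).
\end{gather*}
By (B1), $\bar\rho=\sup_t|\rho_{t,0}|<1$, so
$(\Xi V_0\Xi)^{-1}\approx\sum_{j\ge0}(-\dg\rho\GG)^j$. Substitute these expressions
into~\eqref{eq:score} and truncate the series after $k$ terms. The error is at most
$C\bar\rho^{\,k}+o(1)$. Move all diagonal factors to the left. Up to $o(1)$, what
remains is a fixed finite linear combination of terms $\Lambda_n(f)/T_n$, where each
$f$ is one of the functions in (B4)(b). By the claim, it converges in probability to
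a constant. Letting $k\to\infty$ shows that $u^\top\Gamma_nu$ does so too, for every
$u$.
\end{proof}

\begin{rem}\label{rem:A3}
Condition (A3) of~\cite{ogi23} allows every nonnegative integer exponent of the
correlation. Its restatement in~\cite{ogi25} lists only the exponents $0$ and $1$,
although the limiting matrices there involve arbitrarily high powers. The narrower
condition alone does not guarantee LAN. For example, take synchronous equidistant
sampling, unit variances, $\rho_t(\sigma)=\sigma+g_t$ and $\sigma_0=0$. Up to $o(1)$,
the information $\Gamma_n$ is the mean of $(1+g_t^2)/(1-g_t^2)^2$ over $[0,T_n]$,
which can oscillate even if $g$ and $g^2$ have time averages.

Our results also cover the narrower reading. It implies the averaging conditions in
(B3), so Theorems~\ref{thm:null} and~\ref{thm:alt} hold, and part~1 of
Theorem~\ref{thm:aumpi} gives the AUMPI property whenever that property is defined.
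Moreover, the proof above uses (B4)(b) only for countably many bounded functions, and
only at the horizons $T_n$. Without (B4)(b), a diagonal argument therefore shows that
every subsequence has a further subsequence along which the family is LAN and
$\psi_n^\nu$ is AUMPI.
\end{rem}

\end{document}
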